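# Generic Identification of Stochastic Block Models When Units Sort into Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stochastic block model with $r$ latent communities and $k$ possible edge weights, observed on many networks of a fixed size $n$. Units need not be assigned to networks at random: memberships within a network may have any joint distribution with full support. We determine how large the networks must be for identification when the conditional weight distributions are generic, $k$ is fixed, and $r$ is sufficiently large. The weight distributions are identified for almost every membership distribution if $n\ge 2\log_k r+14$, and for every one if $n\ge 6\log_k r+36$. The factor 2 is optimal, and in unweighted graphs identification fails if $n\le 2\log_2 r$. The community sizes are identified if and only if $\binom{n+k-2}{k-1}\ge r$, which in unweighted graphs reads $n\ge r$. We also give a cruder sufficient size that is valid for all $r$, and limit theory for a minimum-distance estimator.

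**Keywords:** functional differencing, heterogeneity, network, sorting, stochastic block model

## 1 Introduction

Data on many small networks typically come from classrooms, firms, or villages. Who ends up in which of these is rarely a matter of chance, so the unobserved types of the members of a network are likely to be dependent. This paper asks what can be learned about the way types interact when nothing is known about how they were brought together.

Our starting point is Jochmans (2024), who identifies a weighted version of the block model of Holland, Laskey and Leinhardt (1983) from networks of a fixed size. His model allows for sorting into links, but types are drawn independently, so there is no sorting into networks. Independence is what makes paths that leave a common node repeated measurements of that node's type. We drop it and treat the joint distribution of the $n$ types as unknown. With $r$ types, this replaces $r-1$ parameters by $r^n-1$.

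We find that the two sets of primitives then behave very differently. Consider unweighted graphs with generic link probabilities, a type distribution with full support, and $r$ large. The link probabilities are not identified from $2\log_2 r$ or fewer nodes. With fourteen more nodes they are identified for almost every type distribution, and $6\log_2 r+36$ nodes suffice for every one. The population shares of the types, on the other hand, require exactly $r$ nodes. Over the wide range in between, one can learn how any two types interact but not how common each type is. This recalls panel models in which common parameters are identified while average effects are not (Chernozhukov, Fernández-Val, Hahn and Newey 2013). We obtain corresponding results for weighted graphs.

The closest earlier argument is that of Allman, Matias and Rhodes (2009, 2011); see also Becker and Holzmann (2018). They assume independent types, but their main step treats the whole vector of types as one latent variable. For unweighted graphs they show that the distributions of the graph given this vector are generically linearly independent on roughly $r^2/4$ nodes, and they deduce identification from roughly $r^4/16$ nodes. For large $r$ we reduce both numbers to $r$, which is optimal in our setting. Under independence, Celisse, Daudin and Pierre (2012) obtain generic identification from $2r$ nodes, and Grzesik, Král' and Pikhurko (2024) cover all parameter values with $4r^2-r$ nodes. Chabert-Liddell, Barbillon and Donnet (2024) let shares differ across networks, with each network's shares being parameters. We know of no earlier thresholds for an unrestricted type distribution.

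We work with moment conditions that hold whatever the types are. This is the functional differencing of Bonhomme (2012), which Bonhomme and Dano (2024) apply to networks. Our contribution is to show how few nodes are needed for such conditions to determine the parameters. The sharp results have two limitations. Genericity excludes special structures such as the affiliation model, and the proofs need $r$ to be very large. A non-sharp bound covers every $r$.

Section 2 introduces the model. Section 3 derives the thresholds, and Section 4 turns to estimation. The longer proofs are in the Appendix.

## 2 Stochastic block model with sorting

There are $n\ge2$ units and $r\ge 2$ communities; write $[r]=\{1,\dots,r\}$. The latent *configuration* $Z=(Z_1,\dots,Z_n)$ has distribution $\mu$ on $[r]^n$. Each unordered pair of units has an observed weight $X_{ij}\in[k]$, where $k\ge2$. Unweighted graphs have $k=2$. Given $Z=z$, the weights are independent and $X_{ij}$ has probability vector $P_{z_iz_j}\in\mathbb R^k$, with $P_{ab}=P_{ba}$. The distribution of the network is therefore

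$$L(P,\mu):=\sum_{z\in[r]^n}\mu(z)\,L_z,\qquad L_z:=\bigotimes_{i<j}P_{z_iz_j}. \tag{1}$$

The size of community $a$ is $p_a:=n^{-1}\sum_i\mathbb P(Z_i=a)$. The array $P$ has $d:=(k-1)r(r+1)/2$ free parameters.

We say that $P$ is *identified* if $P'$ is a relabelling of $P$ whenever $(P',\mu')$ has at most $r$ communities and $L(P',\mu')=L(P,\mu)$. Identification of $\mu$ and of the $p_a$ is understood up to the same relabelling. By duplicating a community we may always take $P'$ to have exactly $r$ communities. When $P$ is identified, $r$ is the smallest number of communities compatible with the data.

The following assumptions concern the true parameters only. They are not imposed on $(P',\mu')$.

**Assumption 1.** *$\mu(z)>0$ for all $z\in[r]^n$.*

**Assumption 2.** *$P$ is generic: its $d$ free parameters are algebraically independent over the rationals.*

Assumption 1 allows independent types, shares that vary randomly across networks, and arbitrarily strong, though not perfect, segregation. Assumption 2 holds for almost every $P$.

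For a function $\phi$ of the weights, let $\phi^P(z):=\mathbb E(\phi\mid Z=z)$. A set of edges *isolates* $z$ within a set of configurations if some function $\phi$ of the weights on those edges has $\phi^P(z)=1$ and $\phi^P=0$ on the rest of the set. Equivalently, the distribution of those weights given $z$ is not in the span of their distributions given the other members. When no set is named, we mean all configurations.

We use three elementary facts throughout.

*Products.* If $\phi$ and $\psi$ involve disjoint sets of edges, then $(\phi\psi)^P=\phi^P\psi^P$. A configuration can thus be isolated in stages, with new edges at each stage.

*Specialization.* A matrix whose entries are polynomials in $P$ with rational coefficients attains its maximal rank at every generic $P$. Linear independence may therefore be verified at any convenient array.

*Powers.* As $v$ ranges over probability vectors, the tensors $v^{\otimes s}$ span a space of dimension

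$$D(s):=\binom{s+k-1}{k-1}.$$

By specialization, the $s$-th tensor powers of any $D(s)$ or fewer distinct entries $P_{ab}$ are linearly independent. Likewise, for $a\ne b$, the tensors $P_{ac}^{\otimes s}\otimes P_{bc}^{\otimes t}$ with $c\notin\{a,b\}$ are linearly independent if $D(s)D(t)\ge r$.

We let $q$ be the smallest integer with $D(q)\ge r$. Thus $q=r-1$ for unweighted graphs, and $q$ is of order $r^{1/(k-1)}$ in general. Finally, $\xi(x)$ is the indicator of $x=1$, and $e_x$ is the $x$-th unit vector of $\mathbb R^k$.

## 3 Identification

Equation (1) has $r^n$ mixture components and $k^{n(n-1)/2}$ outcomes. These numbers cross at $n=2\log_kr+1$. We will see that this count gives about the right answer for $P$ and a very wrong one for $\mu$. Below, "$r$ is large" means that $r\ge r_0(k)$ for a constant that depends only on $k$.

Consider a subnetwork on nodes $1,\dots,N$. Two of its configurations are in the same *class* if they differ by a permutation of nodes $4,\dots,N$. Let $\Phi$ be the space of functions of its weights that are invariant under such permutations. A class is *separable* if its indicator equals $\psi^P$ for some $\psi\in\Phi$ that does not involve $X_{12}$, $X_{13}$, or $X_{23}$. Unless stated otherwise,

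$$N:=\lceil 2\log_k r\rceil+11 .$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let Assumption 2 hold and let $r$ be large. Then every class that involves at least $N-1$ different communities is separable.*

**Lemma 2.** *Let Assumption 2 hold and let $r$ be large. If $z\in[r]^n$ has distinct entries on a set $B$ of $2N$ nodes, then the edges with an endpoint in $B$ isolate $z$.*

Now define

$$I(P):=\{\phi\in\Phi:\phi^P\equiv0\},\qquad \delta(P'):=\dim I(P')-\dim\big(I(P')\cap I(P)\big).$$

The members of $I(P)$ have mean zero under every $\mu$. The number $\delta(P')$ counts the moment conditions of $P'$ that fail for $P$. Our third lemma says that a wrong array must have many of these.

**Lemma 3.** *Let Assumption 2 hold and let $N\ge 3$ be arbitrary. Suppose that, for all $a\neq c$, more than $3k\,\delta(P')$ separable classes begin with $(a,a,c)$. Then $P'$ is a relabelling of $P$.*

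To prove this, write $\delta=\delta(P')$. By specialization, $\dim I(P)\le\dim I(P')$. Hence $I(P)\cap I(P')$ has codimension at most $\delta$ in both spaces.

Fix $a\ne c$. Choose one separating function for each of the classes in the statement, and let $\Psi$ be their span. Then $\dim\Psi>3k\delta$ and $\Psi\cap I(P)=\{0\}$. View vectors in $\mathbb R^k$ as functions on $[k]$. For $\psi\in\Psi$, $\alpha\perp P_{aa}$, and $\beta\perp P_{ac}$, the functions

$$\psi\,\alpha(X_{12}),\qquad \psi\,\beta(X_{13}),\qquad \psi\,\beta(X_{23}) \tag{2}$$

belong to $I(P)$. Requiring all of them to belong to $I(P')$ places at most $3(k-1)\delta$ linear restrictions on $\psi$. This leaves a subspace of dimension greater than $\delta$. Because $\Psi\cap I(P)=\{0\}$, we have $\dim(\Psi\cap I(P'))\le\delta$. The subspace therefore contains a $\psi$ with $\psi^{P'}(y)\ne0$ for some $y$.

The conditional means of the functions in (2) under $P'$ vanish at this $y$. Since proportional probability vectors are equal, it follows that

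$$P'_{y_1y_2}=P_{aa},\qquad P'_{y_1y_3}=P'_{y_2y_3}=P_{ac}. \tag{3}$$

As $a$ and $c$ vary, all $r(r+1)/2$ distinct entries of $P$ are found in $P'$. Each is thus carried by exactly one unordered pair of communities. Then (3) forces $y_1=y_2=:\tau(a)$, and $P'_{\tau(a)\tau(a)}=P_{aa}$ defines a permutation $\tau$. The pair that carries $P_{ac}$ contains $\tau(a)$ and, by symmetry, $\tau(c)$. This proves Lemma 3.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $r$ be large, and let $n\ge6\log_kr+36$. Then $P$ is identified.*

Here $n\ge3N$, so there is a set $B$ of $2N$ nodes disjoint from $\{1,\dots,N\}$. Extend any $y\in[r]^N$ to a configuration $z$ with distinct entries on $B$, and let $g_z$ be the isolating function from Lemma 2. Suppose that $L(P',\mu')=L(P,\mu)$ and take $\phi\in I(P')$. The functions $\phi$ and $g_z$ involve disjoint edges. Computing $\mathbb E(\phi g_z)$ in both models gives

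$$\mu(z)\,\phi^P(y)=\sum_{z'}\mu'(z')\,\phi^{P'}(z')\,g_z^{P'}(z')=0 .$$

Hence $I(P')\subseteq I(P)$, so $\delta(P')=0$. Lemmas 1 and 3 complete the proof.

A third of these nodes is essentially enough if a null set of sorting patterns is excluded.

**Proposition 2.** *Let Assumption 2 hold, let $r$ be large, and let $n\ge2\log_kr+14$. Then $P$ is identified for Lebesgue-almost every distribution $\mu$, and also for almost every exchangeable distribution $\mu$.*

Now $n\ge N+3$. Let $K(P')$ be the space of functions $\chi^P$, where $\chi$ ranges over the functions of the whole network that are invariant under all permutations of the nodes and satisfy $\chi^{P'}\equiv0$. If $P'$ can reproduce $L(P,\mu)$, then $\mu$ is orthogonal to $K(P')$. We first show that

$$\delta(P')\le N^3\dim K(P'). \tag{4}$$

For $\phi\in I(P')$, average the function

$$\phi\cdot\prod_{l=1}^3\ \prod_{j\le N,\,j\ne l}\big(t_l-\xi(X_{N+l,\,j})\big)$$

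over all permutations of the $n$ nodes, and take its conditional mean under $P$. The result is a polynomial in $(t_1,t_2,t_3)$ with $N^3$ coefficients. Each coefficient lies in $K(P')$ and is linear in $\phi$. To obtain (4) it suffices to show that the polynomial is non-zero when $\phi\notin I(P)$.

Among the $y$ with $\phi^P(y)\ne0$, choose one with as many entries equal to 1 as possible. Evaluate the polynomial at the configuration $(y,1,\dots,1)$. By the choice of $y$, a rearrangement $x$ of this configuration contributes only if $x_j=1$ for all $j>N$. Put $w_b:=P_{1b}(1)$ and $Q(t):=\prod_{j\le N}(t-w_{y_j})$. The contribution of such an $x$ is

$$\phi^P(x_1,\dots,x_N)\prod_{l=1}^3\frac{Q(t_l)}{t_l-w_{x_l}} .$$

The $w_b$ are distinct, so the products belonging to different triples $(x_1,x_2,x_3)$ are linearly independent. Rearrangements with the same triple have the same value of $\phi^P$. The contribution of $y$ therefore cannot cancel, and (4) follows.

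By Lemma 1, at least $\binom{r-2}{N-3}$ separable classes begin with any given $(a,a,c)$. If $P'$ is not a relabelling of $P$, then Lemma 3 and (4) give, for large $r$,

$$\dim K(P')\ \ge\ \frac{1}{3kN^3}\binom{r-2}{N-3}\ >\ d .$$

Let $\mathcal M$ be the space of all signed measures on $[r]^n$, or the space of exchangeable ones. The members of $K(P')$ are symmetric functions, so in either case orthogonality to $K(P')$ defines a subspace of $\mathcal M$ of codimension greater than $d$.

Consider the pairs $(P',\mu)$ in which $P'$ is not a relabelling of $P$ and $\mu\in\mathcal M$ is orthogonal to $K(P')$. They form a semialgebraic set. The dimension of such a set is at most that of its base plus that of its largest fibre, and projection does not raise dimension (Bochnak, Coste and Roy 1998, Sections 2.8 and 9.3). As $P'$ has $d$ parameters, the $\mu$ that occur form a cone of dimension less than $\dim\mathcal M$. This cone meets the probability simplex in a null set, which proves Proposition 2.

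Slightly smaller networks place no local restriction on $P$ at all.

**Proposition 3.** *Let Assumptions 1 and 2 hold. Suppose that either (i) $nk^{n/2}\le r$, or (ii) $k=2$, $r$ is large, and $n\le2\log_2r$. Then, for every $P'$ in a neighbourhood of $P$, there is a distribution $\mu'$ with $L(P',\mu')=L(P,\mu)$. It can be taken exchangeable if $\mu$ is.*

We first exhibit an array of point masses under which every weighted graph on $n$ nodes is produced by some configuration. In case (i) we use the construction of Moon (1965). Orient the edges so that each node has at most $n/2$ outgoing ones. Let a community consist of a node together with a list of weights for its outgoing edges, and read the weight of each edge from the list at its tail. This takes at most $nk^{n/2}$ communities. In case (ii) we use the theorem of Alon (2017) that some graph on $(1+o(1))2^{(n-1)/2}$ vertices contains every graph on $n$ vertices as an induced subgraph.

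By specialization, the matrix $\Lambda(P)$ with columns $L_z$ has full row rank, and so does $\Lambda(P')$ for $P'$ near $P$. With $+$ denoting the Moore–Penrose inverse,

$$\mu':=\mu+\Lambda(P')^{+}\big(L(P,\mu)-\Lambda(P')\mu\big) \tag{5}$$

reproduces the data. It is positive by continuity, and it has mass one because the columns of $\Lambda(P')$ do. If $\mu$ is exchangeable, we may average $\mu'$ over permutations of the nodes. This proves Proposition 3.

Condition (i) holds up to $n=2\log_kr-O(\log\log r)$, so the leading term in Proposition 2 is optimal for every $k$. For unweighted graphs the threshold is located to within fourteen nodes. We do not know whether the factor 6 in Proposition 1 can be lowered to 2.

We next consider the community sizes, for which the threshold can be found exactly.

**Proposition 4.** *Let Assumption 1 hold.*

*(a) If $n\le q$, the community sizes are not identified. This is so for every $P$, even if $P$ is known.*

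*(b) If $n\ge q+1$, Assumption 2 holds, and $r$ is large, then the $r^n$ vectors $L_z$ are linearly independent, and both $P$ and $\mu$ are identified.*

For part (a), note that $D(n-1)<r$. There is thus a non-zero vector $\nu$ with $\sum_b\nu_bP_{1b}^{\otimes(n-1)}=0$, and its entries sum to zero. For each node $i$ and each $b$, add $\epsilon\nu_b$ to the probability that node $i$ is in community $b$ while all other nodes are in community 1. For small $\epsilon$ this gives a distribution, which is exchangeable if $\mu$ is. It leaves (1) unchanged and moves $p_b$ by $\epsilon\nu_b$.

The obstruction is a homogeneous network with a single outsider, whose edges are only $n-1$ draws from one distribution. Part (b), proved in the Appendix, says that the last linear dependence disappears exactly when this obstruction does. For unweighted graphs, linear independence thus holds from $r$ nodes onward, against roughly $r^2/4$ in the proof of Theorem 2 of Allman, Matias and Rhodes (2011). Some lower bound on $r$ is needed, as the case $k=r=n=2$ shows.

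A weaker conclusion holds for all $r$. It rests on the following lemma, also proved in the Appendix.

**Lemma 4.** *Let Assumption 2 hold.*

*(a) For any $z_1,\dots,z_q$, the $r$ vectors $\bigotimes_{j\le q}P_{z_jb}$, $b\in[r]$, are linearly independent.*

*(b) On $8q-1$ nodes the vectors $L_z$ are linearly independent.*

By Lemma 4, the edges with an endpoint in any given set of $8q-1$ nodes isolate every configuration. Take $N=8q+2$ and apply this to nodes $4,\dots,N$ of the subnetwork. Summing over a class and averaging over permutations shows that every class is separable. The proof of Proposition 1 then goes through with a set $B$ of $8q-1$ nodes. Once $P$ is known, isolation also yields $\mu$. We have shown the following.

**Proposition 5.** *Let Assumptions 1 and 2 hold. For all $r\ge2$ and $k\ge 2$, both $P$ and $\mu$ are identified if $n\ge16q+1$.*

Finite support of the weights is not essential for Propositions 1 and 5.

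**Corollary 1.** *Let the weights be real-valued, with unrestricted conditional distributions. Suppose that, after the weights are grouped into $k$ cells, the conditions of Proposition 1 or of Proposition 5 hold. Then the conditional distributions of the ungrouped weights are identified.*

Indeed, the grouped array is identified, and the function $g_z$ is constructed from it without using $X_{12}$. For any bounded $\varphi$ we then have

$$\mathbb E\big(\varphi(X_{12})\mid Z_1=z_1,Z_2=z_2\big)=\frac{\mathbb E(g_z\,\varphi(X_{12}))}{\mathbb E(g_z)} .$$

## 4 Estimation

Return to weights in $[k]$. Suppose that $r$ is known and that we observe $m$ independent networks with distribution $L=L(P,\mu)$. Let $\hat L$ be their empirical distribution, and let $\theta\in\mathbb R^d$ collect the free parameters of $P$. Define $\hat\theta$ by minimizing

$$\|\hat L-\Lambda(\theta')\mu'\|^2$$

over all admissible $\theta'$ and all non-negative vectors $\mu'$. We make no claim that this is cheap to compute. Its purpose is to show that the parametric rate is attainable even where Proposition 4(a) applies.

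Let $\Pi(\theta')$ project onto the orthogonal complement of the columns of $\Lambda(\theta')$. Write $\Pi:=\Pi(\theta)$, $J:=\partial(\Lambda(\theta)\mu)/\partial\theta^\top$, and $\Sigma:=\operatorname{diag}(L)-LL^\top$.

**Proposition 6.** *Let the conditions of Proposition 1 or of Proposition 5 hold. Then $\Pi J$ has full column rank and, after a suitable relabelling of the estimated communities,*

$$\sqrt m\,(\hat\theta-\theta)\xrightarrow{d}\mathcal N\big(0,\ (J^\top\Pi J)^{-1}J^\top\Pi\,\Sigma\,\Pi J\,(J^\top\Pi J)^{-1}\big)$$

*as $m\to\infty$ with $n$ fixed.*

## Appendix

**Proof of Lemma 1.** The idea is that one linear relation would, by symmetry, produce more relations in a larger model than a random array allows. This use of symmetry is in the spirit of Kalai (1990). Random graphs as hosts for small graphs go back to Bollobás and Thomason (1981).

Let $H$ be the complete graph on $N$ nodes without the edges $12$, $13$, and $23$. Let $\bar L_y$ be the distribution, given $y$, of the weights on $H$ recorded up to permutations of nodes $4,\dots,N$. It depends only on the class of $y$. We must show that a class with at least $N-1$ communities appears in no linear relation among these vectors, taken one per class. Set

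$$R:=\lfloor k^{(N-4)/2}\rfloor,\qquad\varepsilon:=(N+1)^4\,2^{4-N/4}.$$

Then $R\ge10r$ and $R\ge2^{N/2-3}$. Note that $N\to\infty$ with $r$.

*A random array.* Give each unordered pair $\{a,b\}$ from $[R]$, including those with $a=b$, an independent uniform weight $c(a,b)\in[k]$. Call $y\in[R]^N$ *ambiguous* if some $y'\ne y$ has $c(y'_i,y'_j)=c(y_i,y_j)$ for all $ij\in H$. We claim that this has probability at most $2\varepsilon$ when $y$ has at least $N-1$ distinct entries.

If $y$ has a repeated entry, then any $y'\ne y$ still differs from $y$ after a suitable one of the two repeated positions is deleted. It therefore suffices to prove the bound $\varepsilon$ for a vector $y$ of $M\in\{N-1,N\}$ distinct entries, on a complete graph with at most three edges removed.

Let $y'$ have $s$ *new* positions, whose entries do not occur in $y$, and $t$ further positions at which it differs from $y$. There are at most $\binom Ms R^sM^{2t}$ such vectors. For each edge $ij$, draw an arrow from $\{y_i,y_j\}$ to $\{y_i',y_j'\}$. The tails are distinct, so all cycles are directed and are disjoint from one another.

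In the complete graph, $s(M-1)/2+s(M-s)/2$ edges touch a new position, and their arrows lie on no cycle. At least $t(M-s-1)/2$ other edges touch one of the $t$ positions, and at most $t/2$ of these give loops. Delete the loops and one arrow from each remaining cycle. Allowing for the missing edges, we are left with a forest with at least

$$\frac{s(M-1)}2+\frac{s(M-s)}2+\frac{t(M-s-2)}4-3\ \ge\ \frac{s(M-1)}2+\frac{s(M-s)}4+\frac{t(M-2)}4-3$$

arrows, where we used $t\le M-s$. The weights agree along a forest of $f$ arrows with probability $k^{-f}$. Since $R\le k^{(M-3)/2}$, the probability of ambiguity is at most

$$k^3\sum_{(s,t)\ne(0,0)}u_s\,v^t,\qquad u_s:=\binom Ms k^{-s-s(M-s)/4},\qquad v:=M^2k^{-(M-2)/4}.$$

For large $M$ we have $v\le1$ and $u_s\le v$ for all $s\ge1$. The latter is immediate when $j:=\min(s,M-s)\le1$, and otherwise it follows from $u_s\le(Mk^{-M/8})^j$. The probability is thus at most $k^3(M+1)^2v\le\varepsilon$, as claimed.

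*There are few relations.* Let $h\in\{N-1,N\}$. Let $\rho_h$ be the dimension of the space of relations among the classes with at most $h$ communities, for a generic array on $R$ communities.

The number of classes with exactly $j\le h$ communities is at most

$$N^3\binom{N-1}{j-1}\binom Rj\ \le\ N^4\binom Rh\Big(\frac{N^2}{R-N}\Big)^{h-j}.$$

For large $N$, those with $j<h$ therefore total at most $\varepsilon N^4\binom Rh$. For some realization of $c$, at most $2\varepsilon N^4\binom Rh$ of those with $j=h$ are ambiguous. Specialize $P_{ab}$ to the point mass at $c(a,b)$. The unambiguous classes then give distinct point masses, which are linearly independent. Hence

$$\rho_h\le3\varepsilon N^4\binom Rh. \tag{A.1}$$

*One relation gives many.* Suppose that, on $r$ communities, a class with exactly $h$ communities appears in a relation among classes with at most $h$. This is a statement about ranks, so it holds for every generic array on $r$ communities.

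Fix $T\subset[R]$ with $|T|=r-h$. For each $S\subset[R]\setminus T$ with $|S|=h$, the restriction of the large generic array to $S\cup T$ is generic, however it is labelled. We thus obtain a relation that uses only communities in $S\cup T$ and involves a class whose set of communities is $S$. That class does not appear in the relation for any other $S'$. These relations are therefore linearly independent, and

$$\rho_h\ge\binom{R-r+h}{h}\ge\Big(\frac9{10}\Big)^N\binom Rh .$$

Because $2^{-1/4}<9/10$, this contradicts (A.1) for large $N$.

Taking $h=N$ shows that classes with $N$ communities appear in no relation. All relations are then among classes with at most $N-1$ communities, and taking $h=N-1$ finishes the proof. □

**Proof of Lemma 2.** Split $B$ into sets $B_1$ and $B_2$ of $N$ nodes. By summing over classes in Lemma 1, we obtain a function of the edges inside $B_l$ whose conditional mean indicates that the configuration on $B_l$ is a rearrangement of that of $z$.

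The $(N!)^2$ pairs of rearrangements give linearly independent distributions on the edges between $B_1$ and $B_2$. To see this, specialize the weight between the $i$-th community of $B_1$ and the $j$-th of $B_2$ to be 1 if $i\le j$ and 2 otherwise. Both rearrangements can then be read from the row and column sums. The edges inside $B$ thus isolate the restriction of $z$ to $B$.

Finally, the $r$ vectors $\bigotimes_{j\in B}P_{z_jb}$ are linearly independent. Here we specialize so that the communities on $B$ have weight 2 with themselves and weight 1 with each other. Since $r\le k^{2N}$, the other communities can be given patterns of weights to $B$ that make all $r$ patterns distinct. The edges from any further node to $B$ therefore isolate its community. □

**Proof of Lemma 4.** Choose probability vectors $u_1,\dots,u_r$ whose $q$-th tensor powers are linearly independent, and specialize to $P_{ab}=(u_a+u_b)/2$.

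For (a), we have $u_b=2P_{z_jb}-u_{z_j}$. Hence $u_b^{\otimes q}$ is the image of $\bigotimes_jP_{z_jb}$ under a linear map that does not depend on $b$.

For (b), label the nodes modulo $8q-1$. Assign to node $i$ the triangles $\{i,\ i+2l-1,\ i+3q+l-1\}$ for $1\le l\le q$. The differences $2l-1$, $3q-l$, and $3q+l-1$ are all distinct and at most $4q-1$, so no two triangles share an edge. On a triangle $\{i,j,j'\}$, the vector $e_{X_{ij}}+e_{X_{ij'}}-e_{X_{jj'}}$ has conditional mean $u_{z_i}$. A fixed linear map thus sends $L_z$ to $\bigotimes_iu_{z_i}^{\otimes q}$, and these tensors are linearly independent. □

**Proof of Proposition 4(b).** For large $r$, Proposition 1 applies whenever $n\ge q+1$, so only linear independence needs to be shown. By Lemma 4(a), further nodes can be isolated one at a time, so we may take $n=q+1$. Then $n\to\infty$ with $r$, and $N=O(\log n)$.

Suppose that $\sum_z\nu(z)L_z=0$, so that

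$$\sum_z\nu(z)\,g^P(z)=0\quad\text{for every function } g. \tag{A.2}$$

By Lemma 2, each $z$ in the support of $\nu$ involves fewer than $2N$ communities. Call $z$ *nearly constant* if all but at most one of its entries agree. Suppose first that the support contains a configuration that is not nearly constant. We construct a $g$ such that $g^P$ is non-zero at exactly one point of the support, which contradicts (A.2).

*Fixing the partition.* A configuration partitions the nodes into *cells* of equal community. We build a list of pairs of nodes. A *survivor* is a point of the support with $z_i\ne z_j$ for every listed pair. The configuration that is not nearly constant has two disjoint pairs with unequal entries, and we start the list with these.

Process the nodes in order, and suppose that all survivors induce the same partition on $1,\dots,j-1$. Go through its cells from largest to smallest. If every survivor puts $j$ in the current cell, stop. Otherwise, list a pair consisting of $j$ and a member of that cell, and move on. Survivors remain, and at the end they all induce the same partition on $1,\dots,j$.

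The member used does not affect the survivors, so it can be chosen afterwards. If $j$ becomes the $t$-th member of its own cell, use member number $\max(t-1,1)$ of each cell that was passed. This member exists because of the order in which the cells were visited. Each node is then in at most $6N$ pairs, and there are at most $3Nn$ pairs.

Let $C_1,C_2,\dots$ be the final cells in decreasing order of size. The two initial pairs ensure that $|C_1|\le n-2$, and we also have $|C_1|\ge n/(2N)$.

*Removing the non-survivors.* We use a differencing device that also appears in Grzesik, Král' and Pikhurko (2024). For any third node $l$, the conditional mean of $\xi(X_{li})-\xi(X_{lj})$ vanishes if and only if $z_i=z_j$.

For each listed pair in turn, choose such an $l$ in $C_1$ that has been chosen fewer than $12N^2$ times and for which the edges $li$ and $lj$ are unused. No node ever has more than $6N+24N^2\le 30N^2$ used edges. At most $n/(4N)+60N^2+2<|C_1|$ nodes are therefore excluded, so the choice is always possible.

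The product of these differences has a conditional mean that, on the support, is non-zero exactly at the survivors. Every used edge has an endpoint in $C_1$. It remains to show that the unused edges isolate a given survivor among all configurations with the same partition.

There are at least $q$ unused edges inside $C_1$, and the tensors $P_{aa}^{\otimes q}$ are linearly independent. These edges isolate the community $a$ of $C_1$. We now distinguish two cases.

*Two large cells.* Suppose that $|C_1|\le n-n^{3/4}$, and put $s:=\lceil n^{2/3}\rceil$. Then $|C_2|\ge n^{3/4}/(2N)\ge s$ and $\binom s2\ge q$, so the edges inside $C_2$ isolate its community. A node of any other cell has $s$ unused edges to each of $C_1$ and $C_2$. These isolate its community, because $D(s)^2\ge r$ for large $r$.

*One dominant cell.* Otherwise, put $s:=|C_1|-30N^2=(1-o(1))q$, so that $D(s)\ge9r/10$. Take two nodes outside $C_1$. We use $s$ unused edges from each of them to $C_1$, together with the edge between them. With $v_b:=P_{ab}^{\otimes s}$, we claim that the tensors

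$$v_b\otimes v_c\otimes P_{bc},\qquad b,c\ne a,$$

are linearly independent.

Split the communities other than $a$ into five groups of size at least $r/10$, indexed modulo 5. The $v_b$ outside any one group are linearly independent. Keeping the $v_b$ fixed, specialize $P_{bc}$ to $e_1$ if the group indices of $b$ and $c$ differ by $\pm1$, and to $e_2$ otherwise. A relation then splits into two relations among the $v_b\otimes v_c$, one for each weight.

Let $b$ and $c$ lie in groups $i$ and $j$, and take $i'\ne i$ and $j'\ne j$. Some linear functional equals one at $v_b$ and vanishes at all other $v_{b'}$ outside group $i'$. There is a similar functional for $c$ and $j'$. Applying their product shows that the coefficient of $(b,c)$ is zero in any relation that has no terms in the blocks $(i,j')$, $(i',j)$, and $(i',j')$.

For $(i,j)=(0,1)$ take $(i',j')=(3,3)$, and for $(i,j)=(0,2)$ take $(i',j')=(3,4)$. In both cases the three blocks carry the other weight. By the symmetries of the pentagon, all off-diagonal blocks vanish. Taking $(i',j')=(i+1,i+2)$ then disposes of block $(i,i)$, which proves the claim.

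The communities of the two nodes are thus isolated. A node of any remaining cell has $s$ unused edges to $C_1$ and one to the first of the two nodes. These isolate its community, because $D(s)D(1)\ge r$. In both cases we have contradicted (A.2).

*Nearly constant configurations.* Every point of the support is therefore nearly constant. Fix $a$. For $b\ne a$, let $\nu_{ib}$ be the coefficient of the configuration with $b$ at node $i$ and $a$ elsewhere, and set

$$T_{is}:=\sum_{b\ne a}\nu_{ib}\,(P_{ab}-P_{aa})^{\otimes s}.$$

Take any three nodes $i,i',i''$. Choose two disjoint sets of other nodes that each span at least $q$ edges. On each set, take a function whose conditional mean, when all nodes of the set are in community $c$, is the indicator of $c=a$. Let $f$ be the product of the two functions. An exceptional node misses one of the sets, so $f^P=0$ at all nearly constant configurations whose majority community is not $a$. If the majority community is $a$ and neither set contains an exceptional node, then $f^P=1$.

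Let $Y_{ij}:=e_{X_{ij}}-P_{aa}$. For $2\le s\le q$, apply (A.2) to $f\,Y_{ij_1}\otimes\dots\otimes Y_{ij_s}$, with $j_1,\dots,j_s$ distinct. Only configurations with exceptional node $i$ contribute, so $T_{is}=0$. Applying (A.2) to $f\,Y_{ii'}$ gives $T_{i1}+T_{i'1}=0$. The same holds for the other two pairs among $i,i',i''$, and so $T_{i1}=0$.

Expanding the tensor power around $P_{aa}$ now yields

$$\sum_{b\ne a}\nu_{ib}\big(P_{ab}^{\otimes q}-P_{aa}^{\otimes q}\big)=0 .$$

Since $D(q)\ge r$, all $\nu_{ib}$ vanish. Applying (A.2) to $f$ then removes the constant configuration. As $a$ was arbitrary, $\nu=0$. □

**Proof of Proposition 6.**

*Rank.* Let $\dot\theta$ be a direction with $\Pi J\dot\theta=0$, and write $\dot P_{ab}$ for the implied change in $P_{ab}$. Then $J\dot\theta$ is in the span of the $L_z$, so it is orthogonal to every function $\chi$ with $\chi^P\equiv0$.

Let $\psi$ separate a class that begins with $(a,a,c)$. Let $z$ extend a member of this class, with $g_z$ as in the proof of Proposition 1 or 5. Take $\chi=\psi\,g_z\,\beta(X_{13})$ with $\beta\perp P_{ac}$, and differentiate its mean in the direction $\dot\theta$. The terms in which $\psi^P$ or $g_z^P$ is differentiated vanish, because the other factor confines them to configurations at which $\beta(X_{13})$ has mean zero. What remains is $\mu(z)\,\beta^\top\dot P_{ac}=0$. Thus $\dot P_{ac}$ is proportional to $P_{ac}$. Its entries sum to zero, so $\dot P_{ac}=0$. Using $X_{12}$ in the same way gives $\dot P_{aa}=0$.

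*Limit distribution.* Almost surely $\hat L\to L$, so the minimized criterion tends to zero and the mass of the fitted $\mu'$ tends to one. Every limit point of the minimizers is therefore a model that reproduces $L$. By identification, $\hat\theta\to\theta$ after relabelling.

The rank of $\Lambda(\theta')$ is constant near $\theta$, so $\Pi(\theta')$ and $\Lambda(\theta')^+$ are smooth there. For $(\theta',\hat L)$ near $(\theta,L)$, formula (5) with $\hat L$ in place of $L(P,\mu)$ gives a positive least-squares solution. Hence $\hat\theta$ eventually minimizes $\|\Pi(\theta')\hat L\|^2$ over a fixed neighbourhood of $\theta$.

Differentiating the identity $\Pi(\theta')\Lambda(\theta')\mu=0$ shows that $\Pi(\theta')L$ has Jacobian $-\Pi J$ at $\theta$. An expansion of the first-order condition gives

$$\hat\theta-\theta=(J^\top\Pi J)^{-1}J^\top\Pi\,(\hat L-L)+o_p(m^{-1/2}),$$

and the result follows from the multinomial central limit theorem. □
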